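\documentclass{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[defi]{Example}
\newtheorem{rem}[defi]{Remark}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\toD}{\xrightarrow{\mathcal{D}}}
\newcommand{\toP}{\xrightarrow{\mathcal{P}}}

\begin{document}

\title{Limit Laws of U-Statistics of Strongly Mixing Data and the Signature of the Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a theorem of Ibragimov, normalized sums of a stationary strongly mixing sequence have only stable limits, however slow the mixing is. We ask which limits are possible for a bivariate U-statistic at the scale $\sqrt n$. For a bounded kernel and a given marginal distribution, the answer depends on the signs of the eigenvalues of the kernel. If infinitely many are positive and infinitely many are negative, then every probability law on the line is the limit for some strongly mixing sequence with this marginal. Otherwise, every limit is centered normal or has an infinite absolute moment of order $4/3$, provided that the kernel is continuous or that pairs of observations have densities with respect to the product of the marginals. Under absolute regularity, the latter conclusion holds for all bounded kernels. The exponent $4/3$ is sharp.

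The first case includes the correlation integral of uniformly distributed data, where the mixing coefficients can be taken to decay polynomially. For the sequences we construct and a nondegenerate kernel, the circular block bootstrap with block length $O(n^{2/5})$ converges to the normal limit of the linear part, whatever the true limit is. So it can be inconsistent for an asymptotically normal U-statistic.
\end{abstract}

\section{U-Statistic Limit Laws}

Throughout, $(X_n)$ is a strictly stationary real sequence with marginal distribution $F$, and a kernel is a symmetric measurable function $h:\R^2\to\R$, integrable with respect to $F\times F$.

\begin{defi}
The U-statistic with kernel $h$ and the parameter it estimates are
\[
U_n(h)=\binom n2^{-1}\sum_{1\le i<j\le n}h(X_i,X_j),\qquad \theta=\iint h\,dF\,dF .
\]
\end{defi}

With $h_1(x)=\int h(x,y)\,dF(y)-\theta$ and $h_2(x,y)=h(x,y)-h_1(x)-h_1(y)-\theta$, the decomposition of Hoeffding \cite{hoef} into a linear and a degenerate part reads
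\begin{equation}\label{hoeff}
\sqrt n\left(U_n(h)-\theta\right)=\frac2{\sqrt n}\sum_{i=1}^nh_1(X_i)+\sqrt n\,U_n(h_2).
\end{equation}
We consider two kinds of weak dependence; see Bradley \cite{brad} for background.

\begin{defi}
For random elements $Y,Z$, let $\alpha(Y,Z)$ be the supremum of $|P[B\cap C]-P[B]P[C]|$ over $B\in\sigma(Y)$ and $C\in\sigma(Z)$. Let $\beta(Y,Z)$ be the total variation distance between the law of $(Y,Z)$ and the product of its marginals. Write $\alpha(n)$ and $\beta(n)$ for these coefficients if $Y=(X_i)_{i\le0}$ and $Z=(X_i)_{i\ge n}$. The sequence is strongly mixing if $\alpha(n)\to0$, and absolutely regular if $\beta(n)\to0$.
\end{defi}

Yoshihara \cite{yosh} proved that \eqref{hoeff} is asymptotically normal if $\beta(n)$ decays fast enough. Dehling and Wendler \cite{dewe} did so under a rate for $\alpha(n)$ and a condition on the kernel which they call $\mathcal P$-Lipschitz-continuity. Later results under strong mixing include those of Fischer, Fried and Wendler \cite{fisc} and Kroll \cite{krol}; for recent conditions under absolute regularity see Giraudo \cite{gira}. In the nondegenerate case, the method is to assume a mixing rate that makes the last term in \eqref{hoeff} negligible.

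Dehling and Wendler remark that this term can change the limit distribution under dependence. We ask into what it can change it. For sums, the corresponding question has a classical answer which needs no rate: a nondegenerate limit of normalized sums of a strongly mixing sequence is stable, and it is normal if the normalization is $\sqrt n$ (Ibragimov, see \cite[Theorem 18.1.1]{ibra}). For U-statistics, specific non-normal limits are known under long memory (Dehling and Taqqu \cite{deta}, Beutner and Z\"ahle \cite{beut}). Counterexamples to the law of large numbers are known for ergodic data and kernels adapted to the dynamics (Aaronson et al.\ \cite{aaro}, Dehling, Giraudo and Voln\'y \cite{degv}). We know of no counterpart of Ibragimov's theorem. It turns out that there is one for some kernels and none for the others.

\begin{defi}
A bounded kernel $h$ is called infinitely indefinite with respect to $F$ if the operator $Af(x)=\int h(x,y)f(y)\,dF(y)$ on $L^2(F)$ has infinitely many positive eigenvalues $\lambda_1^+\ge\lambda_2^+\ge\dots$ and infinitely many negative eigenvalues $-\lambda_1^-\le-\lambda_2^-\le\dots$, listed with multiplicity.
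\end{defi}

We write $Q(f,g)=\iint h(x,y)f(x)g(y)\,dF(x)\,dF(y)$. For the opposite property, we use the Hilbert space $\mathcal K=\ell^2\times\R^\kappa$, where $\kappa<\infty$, with elements $v=(v^+,v^-)$ and the indefinite form
\[
[v,w]=\langle v^+,w^+\rangle-\langle v^-,w^-\rangle .
\]

\begin{defi}\label{index}
A kernel $h$ has finite index along $(X_n)$ if there are $\kappa<\infty$ and a measurable map $\Phi:\R\to\mathcal K$ with $E\|\Phi(X_1)\|^2<\infty$ such that, possibly after replacing $h$ by $-h$,
\[
h(X_i,X_j)=[\Phi(X_i),\Phi(X_j)]\quad\text{a.s. for all } i\ne j .
\]
\end{defi}

\begin{exa}[Variance and Gini's mean difference]
The kernel $\frac12(x-y)^2$ is a quadratic form in $(1,x,x^2)$, so it has finite index if $EX_1^4<\infty$. The kernel $-|x-y|$ differs from the positive semidefinite kernel $|x|+|y|-|x-y|$ by a kernel of rank two. So $|x-y|$ has finite index if $EX_1^2<\infty$.
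\end{exa}

\begin{exa}[Correlation integral]\label{gp}
Let $F$ be uniform on $[0,1]$ and $h(x,y)=\mathds 1_{\{|x-y|<t\}}$ with $0<t<1$. Put $\delta=\frac12\min\{t,1-t\}$ and $I=(0,\delta)$. Then $h=1$ on $I^2$ and on $(I+t)^2$, while $h(x,y+t)=\mathds 1_{\{y<x\}}$ for $x,y\in I$. Define orthonormal functions $s_d$ and $c_d$, supported on $I$ and $I+t$ respectively, by
\[
s_d(x)=\sqrt{2/\delta}\,\sin(2\pi dx/\delta),\qquad c_d(x+t)=\sqrt{2/\delta}\,\cos(2\pi dx/\delta),\qquad x\in I .
\]
We have $Q(s_d,c_d)=\delta/(2\pi d)$, and $Q$ vanishes on all other pairs of these functions. The min-max principle, applied to the spans of $s_e\pm c_e$, $e\le d$, gives $\lambda_d^\pm\ge\delta/(2\pi d)$. So $h$ is infinitely indefinite.
\end{exa}

\begin{exa}[Smoothness is irrelevant]
For the same $F$, consider $\sum_{d\ge1}e^{-d}\cos(2\pi d(x-y))$ and $\sum_{d\ge1}e^{-d}\cos(2\pi d(x+y))$. Both kernels are real analytic, and their eigenvalues have the same absolute values. The first has finite index and the second is infinitely indefinite.
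\end{exa}

Our first theorem is the counterpart of Ibragimov's. It assumes no mixing rate and nothing about the linear part. The point mass at zero counts as a centered normal law.

\begin{theo}\label{rigid}
Let one of the following two conditions hold:
\begin{itemize}
\item[(a)] $(X_n)$ is absolutely regular and $\sup_{k\ge2}E|h(X_1,X_k)|<\infty$;
\item[(b)] $(X_n)$ is strongly mixing and $h$ has finite index along $(X_n)$.
\end{itemize}
If $\sqrt n(U_n(h)-\theta)\toD Z$, then $Z$ is centered normal or $E|Z|^{4/3}=\infty$.
\end{theo}

\begin{exa}[The exponent is sharp]
Take a stationary aperiodic renewal process on $\mathbb Z$ whose spacings have tail $\sim x^{-4/3}$, and give each renewal interval an independent symmetric sign. Let $(B_i)$ and $(B'_i)$ be independent copies of the resulting sign sequence. Their sums, divided by $n^{3/4}$, have symmetric $4/3$-stable limits \cite{tale}. The sequence $X_i=(B_i,B_i')$, coded by four real numbers, is absolutely regular, being a function of a stationary irreducible aperiodic Markov chain with countably many states. For $h(X_i,X_j)=\frac12(B_iB_j'+B_jB_i')$, the limit of \eqref{hoeff} is the product of two independent stable variables. It is not normal and has all moments of order less than $4/3$. Both (a) and (b) hold here.
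\end{exa}

For infinitely indefinite kernels, strong mixing puts no restriction on the limit.

\begin{theo}\label{univ}
Let $h$ be bounded and infinitely indefinite with respect to $F$, and let $\mu$ be any probability law on $\R$. Then there is a stationary, strongly mixing sequence with marginal $F$ such that
\[
\sqrt n\left(U_n(h)-\theta\right)\toD\mu ,
\]
and with the following additional properties:
\begin{itemize}
\item Given the past, $X_i$ has a density with respect to $F$ with values in $[\frac12,\frac32]$.
\item The $h_1(X_i)$ are martingale differences. Hence the linear part in \eqref{hoeff} converges to $N(0,4\sigma^2)$, where $\sigma^2=\int h_1^2\,dF$.
\item If $\lambda_d^\pm\ge cd^{-C}$ for some $c,C>0$, then $\alpha(n)=O(n^{-\rho})$ for a $\rho>0$ which does not depend on $\mu$.
\end{itemize}
\end{theo}

Note that kernel and marginal are given in advance and that the convergence holds along the full sequence. Together, the two theorems give a characterization. Call a stationary sequence admissible for $(h,F)$ if it is strongly mixing with marginal $F$ and if, in case $h$ is not continuous, the laws of $(X_1,X_k)$, $k\ge2$, are absolutely continuous with respect to $F\times F$. The last requirement is there because the eigenvalues do not see the values of $h$ on null sets.

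\begin{cor}\label{dich}
For a bounded kernel $h$ and a distribution $F$, let $\mathcal L$ be the set of limit laws of $\sqrt n(U_n(h)-\theta)$ over all admissible sequences. The following are equivalent:
\begin{enumerate}
\item $h$ is infinitely indefinite with respect to $F$.
\item $\mathcal L$ contains every probability law on $\R$.
\item $\mathcal L$ contains a law which has a finite absolute moment of order $4/3$ and is not centered normal.
\end{enumerate}
\end{cor}

\begin{rem}
In Example \ref{gp}, the normalized correlation integral can thus converge to a uniform law, to a fair coin toss or to the constant $1$, with polynomially decaying $\alpha(n)$. None of these limits is possible under absolute regularity. The pair densities are bounded, so the kernel is $\mathcal P$-Lipschitz-continuous by \cite[Example 1.6]{dewe}. All assumptions of the CLT in \cite[Theorem 1.8]{dewe} hold, except that $\rho$ is too small. We do not determine the largest possible $\rho$.
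\end{rem}

\section{Bootstrap for U-Statistics}

We use the circular block bootstrap of Politis and Romano \cite{poli}. Arrange $X_1,\dots,X_n$ on a circle, draw $b=\lfloor n/l\rfloor$ independent uniform starting points and concatenate the blocks of length $l=l_n$ that begin there. Let $U_n^\star(h)$ be the U-statistic of the resulting sample $X_1^\star,\dots,X_{bl}^\star$. Starred probabilities and moments are conditional on the data.

Dehling and Wendler \cite{dewe} proved consistency of this procedure under the assumptions of their CLT. One may hope that it remains consistent whenever the U-statistic is asymptotically normal and the bootstrap works for the linear part. This is false.

\begin{theo}\label{boot}
In Theorem \ref{univ}, let $\sigma>0$. The sequence can be chosen such that, in addition, for all block lengths $l=O(n^{2/5})$ and a standard normal $W$,
\begin{align*}
\var^\star\left[\sqrt{bl}\,U_n^\star(h)\right]&\toP4\sigma^2,\\
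\sup_{x\in\R}\left|P^\star\left[\sqrt{bl}\left(U_n^\star(h)-E^\star U_n^\star(h)\right)\le x\right]-P[2\sigma W\le x]\right|&\toP0 .
\end{align*}
\end{theo}

\begin{rem}
This covers the usual order $n^{1/3}$ of the block length, and it applies to Example \ref{gp}. Take $\mu=N(0,\tau^2)$. The two-sided interval built from the bootstrap quantiles with nominal level $P[|W|\le z]$ has asymptotic coverage $P[|W|\le2\sigma z/\tau]$. By the choice of $\tau$, this can be any number in $(0,1)$.
\end{rem}

\section{Auxiliary Results}

\subsection{Covariance Inequality and Decoupling}

Under absolute regularity, separated blocks of observations can be replaced by independent ones. Under strong mixing, our substitute is based on the following inequality.

\begin{lem}[Dehling and Philipp \cite{deph}]\label{cov}
There is a universal constant $K$ such that for bounded random elements $U,V$ of a separable real Hilbert space
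\[
\left|E\langle U,V\rangle-\langle EU,EV\rangle\right|\le K\alpha(U,V)\|U\|_\infty\|V\|_\infty .
\]
\end{lem}

Convergence of a U-statistic controls the values $[V,V']$ for block sums $V,V'$, but not their norms, because the positive and the negative part may cancel. The next lemma shows that this does no harm if $\kappa$ is finite. The change of coordinates in its proof is modelled on those of Tyler \cite{tyle} and Forster \cite{fors}.

\begin{lem}\label{dec}
Fix $k\ge2$. For each $n$, let $V_1,\dots,V_k$ be identically distributed, square integrable random elements of $\mathcal K$, depending on $n$, with $\alpha((V_1,\dots,V_{s-1}),V_s)\le\alpha_n\to0$ for $2\le s\le k$. Assume that $[V_1,V_1]$ and $[V_1,V_2]$ are tight as $n\to\infty$. If $V_1',\dots,V_k'$ are independent copies of $V_1$, then for all real $t_{rs}$
\[
E\exp\Big(\mathrm i\sum_{r<s}t_{rs}[V_r,V_s]\Big)-E\exp\Big(\mathrm i\sum_{r<s}t_{rs}[V'_r,V'_s]\Big)\to0 .
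\]
\end{lem}

\begin{lem}\label{rep}
A bounded kernel which is not infinitely indefinite with respect to $F$ has finite index along every admissible sequence.
\end{lem}

A symmetric array $(Y_{rs})_{r\ne s}$ is exchangeable if its law is invariant under simultaneous finite permutations of both indices. It is dissociated if its restrictions to disjoint index sets are independent. The next lemma is a variant of the CLT for U-statistics of iid data under a moment of order $4/3$ (see Koroljuk and Borovskich \cite{koro}).

\begin{lem}\label{arr}
Let $(Y_{rs})$ be an infinite symmetric, exchangeable and dissociated array with $E|Y_{12}|^{4/3}<\infty$. If $k^{-3/2}\sum_{r<s\le k}Y_{rs}$ converges in distribution, the limit is centered normal.
\end{lem}

\subsection{Construction of the Process}\label{constr}

For the rest of this section, let $h$, $F$ and $\mu$ be as in Theorem \ref{univ}. We draw $X_i$ from a density $1+f_i$ with respect to $F$. The degenerate part is then governed by $Q(S_n,S_n)$, where $S_n=f_1+\dots+f_n$. The $f_i$ are built from long vectors of random signs, emitted at rare times. These vectors lie in subspaces on which $Q$ vanishes, so that $Q$ sees only inner products between them and not their lengths. Very weak correlations between the signs suffice to prescribe these inner products, and the next lemma shows that such correlations do not accumulate. Let $\varrho$ denote the maximal correlation of two $\sigma$-fields.

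\begin{lem}[Cs\'aki and Fischer \cite{csak}]\label{cf}
If the $\sigma$-fields $\mathcal A_j\vee\mathcal A'_j$, $j\in\mathbb N$, are independent, then $\varrho(\bigvee_j\mathcal A_j,\bigvee_j\mathcal A_j')=\sup_j\varrho(\mathcal A_j,\mathcal A_j')$.
\end{lem}

This lemma is a standard tool for building mixing counterexamples, see \cite{brad}. We need it for correlations that depend on earlier stages of the construction. The argument for this is the one that Beigi and Gohari \cite{beig} use for non-local correlations.

\medskip\noindent\textbf{Directions.}
In the span of the eigenfunctions for $\pm\lambda^\pm_{3d-2},\pm\lambda^\pm_{3d-1},\pm\lambda^\pm_{3d}$, choose $e_d^\pm$ orthogonal to $1$ and $h_1$ with $Q(e_d^\pm,e_d^\pm)=\pm1$. Then $e_d^\pm=Ag$ for some $g$ with $\|g\|_2\le(\lambda_{3d}^\pm)^{-3/2}$, so
\begin{equation}\label{sup}
\|e_d^\pm\|_\infty\le\|h\|_\infty(\lambda^\pm_{3d})^{-3/2}.
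\end{equation}
Put $\phi_d=\frac12(e_d^++e_d^-)$, $\psi_d=\frac12(e_d^+-e_d^-)$ and $\Gamma(D)=\sum_{d\le D}(\|\phi_d\|_\infty+\|\psi_d\|_\infty)$. Then
\begin{equation}\label{hyp}
Q(\phi_d,\phi_e)=Q(\psi_d,\psi_e)=0,\qquad Q(\phi_d,\psi_e)=\tfrac12\mathds 1_{\{d=e\}} .
\end{equation}

\medskip\noindent\textbf{Parameters.}
The construction has levels $k\ge k_0$. Level $k$ is responsible for sample sizes of order $2^k$. Let $m_k$ be the largest positive integer $m$ with $m^{16}(1+\Gamma(m^{60}))\le2^{k/100}$, so that $m_k\uparrow\infty$. Put
\[
p_k=m_k^82^{-k},\quad J_k=m_k^{12},\quad D_k=m_k^{60},\quad q_k=\lceil2^k/m_k\rceil,\quad L_k=\lceil2^{0.96k}\rceil .
\]
Choose $k_0$ so large that $\sum_{k\ge k_0}2^{-k/5}\le\frac12$ and that for $k\ge k_0$
\begin{equation}\label{par}
m_k\ge2,\qquad L_k\le2^{k}m_k^{-4},\qquad p_kL_k\le2^{-0.03k}\le m_k^{-4}.
\end{equation}
Let $G:\R\to\R$ be a monotone function which maps $N(0,1)$ to $\mu$. Let $\chi_k(x)=\max\{0,1-|\log_2x-k|\}$ for $x>0$, and let $\operatorname{cut}_m(x)=\max\{-m,\min\{x,m\}\}$.

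\medskip\noindent\textbf{Base variables.}
For every time $i\in\mathbb Z$, take the following variables, all independent: a standard normal $\eta_i$, pairs $(y_{i,\nu},u_{i,\nu})$, $\nu\ge1$, with law $F\times\operatorname{Unif}[0,1]$, and Bernoulli variables $\varepsilon_{k,i}$, $k\ge k_0$, with mean $p_k$. We call $i$ a $k$-marker if $\varepsilon_{k,i}=1$.

If $\|f\|_\infty\le\frac12$ and $\int f\,dF=0$, let $X_i[f]=y_{i,\nu}$ for the first $\nu$ with $2u_{i,\nu}\le1+f(y_{i,\nu})$. This is rejection sampling: $X_i[f]$ has density $1+f$, and $P[X_i[f]\ne X_i[g]]\le\|f-g\|_\infty$.

For an interval $I\subset\mathbb Z$, let $\cG_k(I)$ be generated by the base variables and the signs of levels $\le k$, defined next, whose time index lies in $I$. Write $\cG_k=\cG_k(\mathbb Z)$. Thus $\cB=\cG_{k_0-1}$ is generated by the base variables.

\medskip\noindent\textbf{Level $k$.}
Suppose that the random functions $f_{k',i}$ have been defined for $k_0\le k'<k$, and put $X_i^k=X_i[\sum_{k'<k}f_{k',i}]$. Let $T_k(s,t)=0$ for $t\le s$, and otherwise
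\[
T_k(s,t)=\chi_k(t-s)(t-s)^{3/2}\operatorname{cut}_{m_k}\Bigg(G\Bigg(\frac{\sum_{s<i\le t}\eta_i}{\sqrt{t-s}}\Bigg)-\frac{2\sum_{s+L_k<i\le t}h_1(X_i^k)}{\sqrt{t-s}}\Bigg).
\]
This is the value that level $k$ should contribute on $[s,t]$. Its second term will cancel the linear part. We distribute this value over pairs of times by
\[
H_k(s,t)=q_k^{-2}\big(T_k(s,t)-T_k(s+q_k,t)-T_k(s,t-q_k)+T_k(s+q_k,t-q_k)\big).
\]
Then
\begin{equation}\label{H}
|H_k(s,t)|\le12m_k^32^{-k/2},\qquad H_k(s,t)=0\ \text{ unless }\ 2^{k-1}<t-s<2^{k+2}.
\end{equation}
So $r_k(s,t)=2^{-3k/2}p_k^{-2}H_k(s,t)$ satisfies $|r_k|\le12m_k^{-13}\le1/m_k$.

Every $k$-marker $s$ receives signs $\xi_{k,s,j,d}$ and $\zeta_{k,s,j,d}$, $j\le J_k$, $d\le D_k$, with time index $s$. At other times these variables are set to zero. If $t$ is the $j$-th $k$-marker after $s$ and $j\le J_k$, we call $s$ and $t$ linked, and we pair $\xi_{k,s,j,d}$ with $\zeta_{k,t,j,d}$. Almost surely, every sign belongs to exactly one pair. Given $\cG_{k-1}$, let the pairs be independent, each consisting of two symmetric signs with correlation $r_k(s,t)$. Finally, put
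\[
v_{k,s}=2^{3k/4}D_k^{-1/2}\sum_{j\le J_k}\sum_{d\le D_k}\left(\xi_{k,s,j,d}\,\phi_d+\zeta_{k,s,j,d}\,\psi_d\right).
\]
Let $f_{k,i}=v_{k,s}/L_k$ if $[i-L_k,i-1]$ contains exactly one $k$-marker $s$, and $f_{k,i}=0$ otherwise. Then
\begin{equation}\label{amp}
\|f_{k,i}\|_\infty\le2^{3k/4}J_k\Gamma(D_k)/L_k\le2^{-k/5},
\end{equation}
so the induction can continue.

\medskip\noindent\textbf{The process.}
Put $f_i=\sum_{k\ge k_0}f_{k,i}$, $X_i=X_i[f_i]$ and $\cF_i=\bigvee_k\cG_k((-\infty,i])$. All steps commute with the shift, so $(X_i,f_i)_{i\in\mathbb Z}$ is stationary.

\begin{lem}\label{mix}
Given $\cF_{i-1}$, the variable $X_i$ has density $1+f_i$ with respect to $F$, and its unconditional law is $F$. Both $h_1(X_i)$ and $h_1(X_i^k)$ are martingale differences for $(\cF_i)$. For $N\ge1$,
\begin{equation}\label{alpha}
\alpha(2N)\le\sup_{k:\,2^{k+2}>N}\frac1{m_k}+2\sum_{k:\,L_k>N}2^{-0.03k}.
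\end{equation}
\end{lem}

\subsection{Approximation of the Degenerate Part}

Let $S_n=\sum_{i=1}^nf_i$. From now on, $C$ denotes constants that do not depend on $n$ or on the level.

\begin{lem}\label{mom}
$\left(E\|S_n\|_\infty^2\right)^{1/2}\le Cn^{0.79}$.
\end{lem}

\begin{lem}\label{red}
$2\sum_{1\le i<j\le n}h_2(X_i,X_j)=Q(S_n,S_n)+o_P(n^{3/2})$. Moreover,
\begin{equation}\label{row}
\max_{1\le i\le n}E\Big(\sum_{j=1}^nh_2(X_i,X_j)\Big)^2\le Cn^{1.58}.
\end{equation}
\end{lem}

\begin{lem}\label{val}
With $W_n=n^{-1/2}\sum_{i=1}^n\eta_i$,
\[
n^{-3/2}Q(S_n,S_n)=G(W_n)-\frac2{\sqrt n}\sum_{i=1}^nh_1(X_i)+o_P(1).
\]
\end{lem}

\section{Proofs}

The lemmas come first, followed by the limit laws and the bootstrap.

\subsection{Auxiliary Results}

\begin{proof}[Proof of Lemma \ref{dec}]
Choose $M_n\to\infty$ with $\alpha_n\exp(M_n^3)\to0$. On the group of bounded invertible linear maps $g$ of $\mathcal K$ that preserve $[\cdot,\cdot]$, consider
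\[
\Psi_n(g)=E\log\left(M_n^2+\|gV_1\|^2\right).
\]
This is finite and bounded below. Choose $g_n$ with $\Psi_n(g_n)\le\inf\Psi_n+1/n$. Replacing every $V_r$ by $g_nV_r$ changes neither the assumptions nor the claim, so let $g_n$ be the identity. Put $B_r=V_r/(M_n^2+\|V_r\|^2)^{1/2}$.

Fix unit vectors $e\in\ell^2$ and $e'\in\R^\kappa$, and let $c=E[\langle B_1^+,e\rangle\langle B_1^-,e'\rangle]$, so that $|c|<\frac12$. The map
\[
(x,y)\mapsto(x\cosh u+y\sinh u,\ x\sinh u+y\cosh u)
\]
of the coordinates $x=\langle v^+,e\rangle$, $y=\langle v^-,e'\rangle$ belongs to the group. It adds $(x^2+y^2)(\cosh2u-1)+2xy\sinh2u$ to $\|v\|^2$. From $\log(1+z)\le z$ we get
\[
-\frac1n\le\inf_u\left(\cosh2u-1+2c\sinh2u\right)=\sqrt{1-4c^2}-1\le-2c^2 .
\]
Taking the supremum over $e$ and summing over an orthonormal basis of $\R^\kappa$ gives $\|E[B_1^+\otimes B_1^-]\|^2\le\kappa/(2n)$ in the Hilbert--Schmidt norm.

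The variables $[B_1,B_1]$ and $[B_1,B_2]$ are bounded by one and tend to zero in probability, by tightness. With $\mathcal Jv=(v^+,-v^-)$, we have $[v,w]^2=\langle v\otimes v,\mathcal Jw\otimes\mathcal Jw\rangle$. So Lemma \ref{cov} yields
\[
\|E[B_1^+\otimes B_1^+]\|^2+\|E[B_1^-\otimes B_1^-]\|^2-2\|E[B_1^+\otimes B_1^-]\|^2\le E\left([B_1,B_2]^2\right)+K\alpha_n\to0 .
\]
Hence the $\kappa\times\kappa$ matrix $E[B_1^-\otimes B_1^-]$ tends to zero, and so does its trace $E\|B_1^-\|^2$. It follows that $E\|B_1\|^2=E([B_1,B_1])+2E\|B_1^-\|^2\to0$, and thus $P[\|V_1\|>M_n]\to0$. We may therefore replace $V_r$ by $V_r\mathds 1_{\{\|V_r\|\le M_n\}}$, and likewise $V_r'$.

Take the $V_r'$ independent of the $V_r$, and exchange $V_s$ for $V_s'$ in the order $s=k,k-1,\dots,2$. In step $s$, condition on $V'_{s+1},\dots,V'_k$. The integrand has the form $a\,a'\exp(\mathrm i\langle U,V_s\rangle)$. Here $a$ and $U=\sum_{r<s}t_{rs}\mathcal JV_r$ are functions of $V_1,\dots,V_{s-1}$, the factor $a'$ is a function of $V_s$, and $|a|=|a'|=1$. Expand the exponential and apply Lemma \ref{cov} to the real and imaginary parts of $aU^{\otimes j}$ and $a'V_s^{\otimes j}$. The step changes the expectation by at most
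\[
4K\alpha_n\exp\Big(M_n^2\sum_{r<s}|t_{rs}|\Big)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{rep}]
After a change of sign, $A$ has only $\kappa<\infty$ negative eigenvalues $-\lambda_j^-$. Their normalized eigenfunctions $g_j=-Ag_j/\lambda_j^-$ are bounded, and they are continuous if $h$ is. Put $\Phi^-=((\lambda_j^-)^{1/2}g_j)_{j\le\kappa}$. The bounded kernel $h^+(x,y)=h(x,y)+\langle\Phi^-(x),\Phi^-(y)\rangle$ defines a positive operator $A^+$.

If $h$ is continuous, testing $A^+$ on combinations of normalized indicators of short intervals shows that $h^+$ is a positive semidefinite function on the support of $F$. Let $\Phi^+$ be its feature map into the reproducing kernel Hilbert space. This map is bounded and continuous, and so its range is separable.

In general, let $\Pi$ be the conditional expectation for a finite partition into sets $I$ of positive measure. The trace of $\Pi A^+\Pi$ is $\sum_IF(I)^{-1}\iint_{I\times I}h^+\,dF\,dF\le\|h^+\|_\infty$. Refining the partition and using Fatou's lemma, we see that the eigenvalues $\lambda_j^+$ of $A^+$ are summable. With the normalized eigenfunctions $g_j^+$, the map $\Phi^+=((\lambda_j^+)^{1/2}g_j^+)_j$ is square integrable, and $h^+(x,y)=\langle\Phi^+(x),\Phi^+(y)\rangle$ holds $F\times F$-almost everywhere. By absolute continuity, it holds almost surely at $(X_i,X_j)$.
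\end{proof}

\begin{proof}[Proof of Lemma \ref{arr}]
By the Aldous--Hoover theorem for dissociated arrays \cite[Chapter 7]{kall}, we may assume that $Y_{rs}=y(\omega_r,\omega_s,\omega_{\{r,s\}})$, where all $\omega$ are iid and $y$ is symmetric in its first two arguments. Let $g(\omega_1)=E[Y_{12}|\omega_1]-\frac12EY_{12}$ and $R_{rs}=Y_{rs}-g(\omega_r)-g(\omega_s)$.

The sums $\sum_{r<s}R_{rs}$ are martingale differences in $s$. Given $\omega_s$, their terms are independent and centered. We apply twice the inequality $E|\sum d_j|^p\le2\sum E|d_j|^p$, valid for martingale differences and $1\le p\le2$ \cite{bahr}, and get
\[
\Big\|\sum_{r<s\le k}R_{rs}\Big\|_{4/3}\le Ck^{3/2}\|Y_{12}\|_{4/3}.
\]
If $y$ is bounded, the $R_{rs}$ are orthogonal and the left side is $O(k)$. As $R$ is linear in $y$, truncation of $y$ shows that the left side is always $o(k^{3/2})$. Hence
\[
k^{-3/2}\sum_{r<s\le k}Y_{rs}=\frac{k-1}k\cdot\frac1{\sqrt k}\sum_{r\le k}g(\omega_r)+o_P(1).
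\]
By the converse of the classical CLT, convergence in distribution forces $g(\omega_1)$ to have mean zero and finite variance. So the limit is centered normal.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mix}]
The variable $X_i^k$ is $\cG_{k-1}([i-L_k,i])$-measurable, so $r_k(s,t)$ is $\cG_{k-1}([s,t])$-measurable. Let $I$ be an interval. The markers in $I$ determine which signs in $I$ are paired with each other. Given $\cG_{k-1}$, a sign whose partner lies outside $I$ is symmetric and independent of all other signs of level $k$ in $I$. So the conditional law of the signs of level $k$ in $I$ depends on $\cG_{k-1}(I)$ only. For integrable $Y$ this gives
\begin{equation}\label{loc}
Y\text{ is }\cG_k(I)\text{-measurable}\quad\Longrightarrow\quad E[Y|\cG_{k-1}]\text{ is }\cG_{k-1}(I)\text{-measurable}.
\end{equation}

Iterating \eqref{loc} for $I=(-\infty,i-1]$ down to $\cB$ shows that the base variables of time $i$ are independent of $\cF_{i-1}$. Since $f_i$ is $\cF_{i-1}$-measurable, $X_i$ has conditional density $1+f_i$. Its law is $F$, because $E[f_{k,i}|\cG_{k-1}]=0$. The martingale property follows from $\int h_1\,dF=\int h_1f_{k,i}\,dF=0$, and the same argument applies to $X_i^k$.

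Now let $I^-=(-\infty,0]$, $I^+=[N,\infty)$ and $\varrho_k=\varrho(\cG_k(I^-),\cG_k(I^+))$, so that $\varrho_{k_0-1}=0$. Put $\epsilon_k=1/m_k$ if $2^{k+2}>N$, and $\epsilon_k=0$ otherwise. The maximal correlation of two signs is the absolute value of their correlation. By Lemma \ref{cf} and \eqref{H}, given $\cG_{k-1}$, the signs of level $k$ in $I^-$ and those in $I^+$ have maximal correlation at most $\epsilon_k$.

For $Y^\pm\in L^2(\cG_k(I^\pm))$, put $a^\pm=\var E[Y^\pm|\cG_{k-1}]$ and $c^\pm=E\var[Y^\pm|\cG_{k-1}]$. The conditional covariance formula, \eqref{loc} and the Cauchy--Schwarz inequality give
\[
|\cov[Y^-,Y^+]|\le\varrho_{k-1}\sqrt{a^-a^+}+\epsilon_k\sqrt{c^-c^+}\le\max\{\varrho_{k-1},\epsilon_k\}\sqrt{\var Y^-\var Y^+}.
\]
By induction and martingale convergence, the maximal correlation of $\bigvee_k\cG_k(I^-)$ and $\bigvee_k\cG_k(I^+)$ is at most $\sup_k\epsilon_k$. The same bound holds for their strong mixing coefficient.

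The $X_i$ with $i\le0$ are measurable for the first of these $\sigma$-fields. For $i\ge2N$, define $\tilde X_i$ like $X_i$, but ignore all markers before time $N$ in the definition of the $f_{k,i}$. The $\tilde X_i$ are measurable for the second $\sigma$-field. They coincide with the $X_i$ for all $i\ge2N$, unless there is a $k$-marker in $[2N-L_k,N-1]$ for some $k$. This has probability at most $\sum_{L_k>N}p_kL_k$, and \eqref{alpha} follows from \eqref{par}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mom}]
Let $L_kw_{k,s}$ be the number of $i\in[1,n]$ for which $s$ is the only $k$-marker in $[i-L_k,i-1]$. The weights $w_{k,s}$ are $\cB$-measurable, with $0\le w_{k,s}\le\varepsilon_{k,s}$ and $E\sum_sw_{k,s}\le np_k$. For $N_k=\sum_sw_{k,s}^2$, both $N_k$ and $\sqrt{N_k}$ are at most $\sum_sw_{k,s}$. Thus
\begin{equation}\label{N}
EN_k\le np_k,\qquad E\sqrt{N_k}\le\min\{np_k,\sqrt{np_k}\}.
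\end{equation}
With $a_{k,d}=\sum_{s,j}w_{k,s}\xi_{k,s,j,d}$ and $b_{k,d}=\sum_{s,j}w_{k,s}\zeta_{k,s,j,d}$, we have
\begin{equation}\label{Sk}
S_{k,n}:=\sum_{i=1}^nf_{k,i}=2^{3k/4}D_k^{-1/2}\sum_{d\le D_k}\left(a_{k,d}\phi_d+b_{k,d}\psi_d\right).
\end{equation}
Given $\cG_{k-1}$, each of $a_{k,d}$ and $b_{k,d}$ is a weighted sum of independent symmetric signs, with variance $J_kN_k$. By Minkowski's inequality and the choice of $m_k$,
\[
\left(E\|S_{k,n}\|_\infty^2\right)^{1/2}\le2^{3k/4}\Gamma(D_k)\sqrt{J_knp_k}\le\sqrt n\,2^{0.26k}.
\]
Use this for $2^k\le n^{1.1}$, and use the bound $n2^{-k/5}$ from \eqref{amp} for the other levels. The two sums are $O(n^{0.786})$ and $O(n^{0.78})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{red}]
Let $A_2$ be the integral operator with kernel $h_2$, and use the norm and inner product of $L^2(F)$. For $f,g$ with mean zero, $\langle A_2f,g\rangle=Q(f,g)$. By Lemma \ref{mix},
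\[
\Delta_j=\sum_{i=1}^j\left(h_2(X_i,\cdot)-A_2f_i\right)
\]
is an $L^2(F)$-valued martingale with bounded increments. Put $K_j=\sum_{i=1}^{j-1}h_2(X_i,\cdot)=\Delta_{j-1}+A_2S_{j-1}$. Lemmas \ref{mix} and \ref{mom} give
\begin{equation}\label{K}
E[K_j(X_j)|\cF_{j-1}]=\langle K_j,f_j\rangle,\qquad EK_j(X_j)^2\le\tfrac32E\|K_j\|^2\le Cj^{1.58}.
\end{equation}
So the martingale $\sum_{j\le n}(K_j(X_j)-\langle K_j,f_j\rangle)$ has second moment $O(n^{2.58})=o(n^3)$. Furthermore,
\[
2\sum_{j\le n}\langle A_2S_{j-1},f_j\rangle=Q(S_n,S_n)+O(n).
\]
It remains to bound $\sum_{j\le n}\langle\Delta_{j-1},f_j\rangle$. Split $[1,n]$ into at most $u=\lceil\sqrt n\rceil$ intervals $(s,t]$ of length at most $u$. Each contributes
\[
\langle\Delta_s,S_t-S_s\rangle+\sum_{s<j\le t}\langle\Delta_{j-1}-\Delta_s,f_j\rangle ,
\]
which has $L^1$-norm at most $C(\sqrt n\,u^{0.79}+u^{3/2})$. The total is $o(n^{3/2})$, and the first claim follows.

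In \eqref{row}, the terms with $j<i$ are covered by \eqref{K}, and the term $j=i$ is bounded. The terms with $j>i$ add up to
\[
\sum_{i<j\le n}\left(h_2(X_i,X_j)-A_2f_j(X_i)\right)+A_2(S_n-S_i)(X_i).
\]
The sum is a martingale with bounded increments, and the last term is bounded by $C\|S_n-S_i\|_\infty$. Lemma \ref{mom} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{val}]
We keep the notation of the proof of Lemma \ref{mom}.

\emph{Step 1: Averaging over the signs.} By \eqref{hyp} and \eqref{Sk}, $Q(S_n,S_n)=\sum_{k,k'}C_{kk'}$, where
\[
C_{kk'}=2^{3(k+k')/4}(D_kD_{k'})^{-1/2}\sum_{d\le\min\{D_k,D_{k'}\}}a_{k,d}b_{k',d}.
\]
The series converges absolutely, since \eqref{amp} holds for the $\phi$-part and the $\psi$-part separately. Put $\delta_k=2^{3k/4}(J_kN_k)^{1/2}D_k^{-1/4}$.

Let $k\ne k'$. Given $\cG_{\max\{k,k'\}-1}$, the summands of $C_{kk'}$ are independent and centered. Hence
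\[
E[C_{kk'}^2|\cB]=\frac{2^{3(k+k')/2}J_kN_kJ_{k'}N_{k'}}{\max\{D_k,D_{k'}\}}\le\delta_k^2\delta_{k'}^2 .
\]
For $k=k'$, the summands are iid given $\cG_{k-1}$. Their conditional second moment is at most $3(J_kN_k)^2$, by the Cauchy--Schwarz inequality and the fourth moment bound for sums of signs. So $\var[C_{kk}|\cG_{k-1}]\le3\delta_k^4$, and
\[
M_k:=E[C_{kk}|\cG_{k-1}]=p_k^{-2}\sum_{s<t\text{ linked}}w_{k,s}w_{k,t}H_k(s,t).
\]
Altogether,
\[
E\Big[\big|Q(S_n,S_n)-\sum_kM_k\big|\,\Big|\,\cB\Big]\le2\Big(\sum_k\delta_k\Big)^2 .
\]
By \eqref{N} and $m_k\to\infty$,
\[
E\sum_k\delta_k\le n^{3/4}\sum_k\frac1{m_k}\min\left\{\frac n{2^k},\frac{2^k}n\right\}^{1/4}=o(n^{3/4}).
\]
Therefore $Q(S_n,S_n)=\sum_kM_k+o_P(n^{3/2})$.

\emph{Step 2: Averaging over the markers.} Put
\[
M_k'=p_k^{-2}\sum_{1\le s<t\le n}\varepsilon_{k,s}\varepsilon_{k,t}H_k(s,t),\qquad M_k''=\sum_{1\le s<t\le n}H_k(s,t).
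\]
The weights $w_{k,s}$ vanish outside $(-L_k,n)$. By \eqref{par} and \eqref{H}, all of $M_k$, $M_k'$ and $M_k''$ vanish unless $2^k<4n$, which we now assume.

Consider $s,t\in[1,n-L_k]$ with $2^{k-1}<t-s<2^{k+2}$, and condition on both being $k$-markers. The coefficients of $H_k(s,t)$ in $M_k$ and $M_k'$ agree, unless another $k$-marker lies within distance $L_k$ of $s$ or $t$, or at least $J_k$ of them lie between $s$ and $t$. By Markov's inequality and \eqref{par}, this has probability at most
\[
4L_kp_k+2^{k+2}p_k/J_k\le8m_k^{-4}.
\]
All other pairs that contribute to $M_k$ or $M'_k$ have an endpoint in $(-L_k,0]\cup(n-L_k,n]$. There are at most $CL_k2^k\le Cn2^km_k^{-4}$ of them, and their coefficients have expectation at most one. With \eqref{H} we obtain
\[
E|M_k-M_k'|\le Cm_k^32^{-k/2}\cdot n2^km_k^{-4}=Cn2^{k/2}/m_k .
\]

The $k$-markers are used neither in the lower levels nor in $H_k$, so they are independent of $H_k$. The variables $p_k^{-2}\varepsilon_{k,s}\varepsilon_{k,t}-1$ are centered with variance at most $p_k^{-2}$. Two of them have covariance in $[0,p_k^{-1}]$ if they share one index, and zero if they share none. Hence
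\[
E(M_k'-M_k'')^2\le Cm_k^62^{-k}\left(n2^kp_k^{-2}+n2^{2k}p_k^{-1}\right)\le Cn2^{2k}/m_k^2 .
\]
Summing over $2^k<4n$ and using $m_k\to\infty$, we get $\sum_kE|M_k-M_k''|=o(n^{3/2})$.

\emph{Step 3: Telescoping.} The sum $M''_k$ may be extended over all $s\ge1$ and $t\le n$. It telescopes in both variables:
\[
M_k''=q_k^{-2}\sum_{s=1}^{q_k}\ \sum_{t=n-q_k+1}^nT_k(s,t).
\]
This vanishes unless $n/4<2^k<2n$, which leaves at most three levels. For these, $m_k\to\infty$ and $q_k+L_k=o(n)$ as $n\to\infty$, and their values $\chi_k(n)$ add up to one for large $n$.

Uniformly over the pairs $(s,t)$ in the last sum, $(t-s)/n\to1$ and $\chi_k(t-s)-\chi_k(n)\to0$. By Doob's inequality, the two normalized sums in $T_k(s,t)$ differ from $W_n$ and $2n^{-1/2}\sum_{i=1}^nh_1(X_i^k)$ by $o_P(1)$, again uniformly. We may replace $X_i^k$ by $X_i$, since by the martingale property
\[
E\Big(n^{-1/2}\sum_{i=1}^n\big(h_1(X_i)-h_1(X_i^k)\big)\Big)^2\le CP[X_1\ne X_1^k]\le C2^{-k/5}.
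\]
The function $G$ is continuous outside a countable set, and $W_n$ is standard normal for all $n$. So the argument of $\operatorname{cut}_{m_k}$ equals $G(W_n)-2n^{-1/2}\sum_{i=1}^nh_1(X_i)+o_P(1)$, uniformly in $(s,t)$. This is tight, so with probability tending to one no truncation occurs. Averaging over $(s,t)$ and summing over $k$ proves the lemma.
\end{proof}

\subsection{U-Statistic Limit Laws}

\begin{proof}[Proof of Theorem \ref{rigid}]
We may assume $\theta=0$; in case (b), subtracting a constant from $h$ adds one constant coordinate to $\Phi$. In case (b) we may also assume that Definition \ref{index} holds for $h$ itself. In both cases $\sup_{i\ne j}E|h(X_i,X_j)|<\infty$.

Let $u=\lceil n^{1/4}\rceil$ and $I_r=\{(r-1)n+1,\dots,rn-u\}$. For $r\le s$, put
\[
Y_{rs}^{(n)}=2n^{-3/2}\sum_{i\in I_r,\ j\in I_s,\ i<j}h(X_i,X_j).
\]
For fixed $k$, only $O(nu)=o(n^{3/2})$ pairs in $[1,kn]$ involve an index outside the blocks. Hence
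\begin{equation}\label{self}
\sum_{1\le r\le s\le k}Y_{rs}^{(n)}\toD k^{3/2}Z\qquad(n\to\infty).
\end{equation}
By stationarity and induction on $s-r$, every sequence $Y_{rs}^{(n)}$ is tight. Along a subsequence, the finite-dimensional distributions converge to those of an array $(Y_{rs})_{r\le s}$, which we extend symmetrically.

We claim that the off-diagonal entries have the same limit if the blocks $(X_i)_{i\in I_r}$ are replaced by iid copies. In case (a), this replacement changes the law of the first $k$ blocks by at most $k\beta(u)\to0$ in total variation. In case (b), let $V_r=\sqrt2\,n^{-3/4}\sum_{i\in I_r}\Phi(X_i)$. Then $[V_r,V_s]=Y_{rs}^{(n)}$ for $r<s$, and $[V_1,V_1]=2Y_{11}^{(n)}+O_P(n^{-1/2})$. So the claim follows from Lemma \ref{dec} with $\alpha_n=\alpha(u)$.

For iid blocks the array is exchangeable and dissociated, and both properties are preserved by weak limits. Thus $(Y_{rs})_{r\ne s}$ has them too.

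Now assume $E|Z|^{4/3}<\infty$. By \eqref{self}, every $Y_{rr}$ is distributed like $Z$, and $k^{-3/2}\sum_{r\le s\le k}Y_{rs}$ is distributed like $Z$ for every $k$. The case $k=2$ gives $E|Y_{12}|^{4/3}<\infty$. The diagonal part $k^{-3/2}\sum_{r\le k}Y_{rr}$ tends to zero in $L^1$. So $k^{-3/2}\sum_{r<s\le k}Y_{rs}\toD Z$, and $Z$ is centered normal by Lemma \ref{arr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}]
Take the process of Section \ref{constr}. By Lemma \ref{mix}, it is strongly mixing with marginal $F$, and it has the stated conditional densities. The linear part is asymptotically normal by the CLT for stationary ergodic martingale differences. Inserting Lemmas \ref{red} and \ref{val} into \eqref{hoeff} gives
\[
\sqrt n\left(U_n(h)-\theta\right)=G(W_n)+o_P(1),
\]
and $G(W_n)$ has law $\mu$.

If $\lambda_d^\pm\ge cd^{-C}$, then $\Gamma$ grows at most polynomially by \eqref{sup}. So $m_k\ge2^{c'k}$ for some $c'>0$ and all large $k$, and the bound \eqref{alpha} decays polynomially. It does not involve $\mu$.
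\end{proof}

\begin{proof}[Proof of Corollary \ref{dich}]
The sequences of Theorem \ref{univ} are admissible, so 1 implies 2. Clearly 2 implies 3. If 1 fails, then 3 fails by Lemma \ref{rep} and Theorem \ref{rigid}(b).
\end{proof}

\subsection{Bootstrapping U-Statistics}

\begin{proof}[Proof of Theorem \ref{boot}]
We use the same process and decompose $U_n^\star(h)$ with the functions $h_1$ and $h_2$ from \eqref{hoeff}. For the linear part, a direct computation gives
\begin{multline*}
\var^\star\Big[\frac1{\sqrt{bl}}\sum_{i=1}^{bl}h_1(X_i^\star)\Big]=\frac1n\sum_{j=1}^nh_1^2(X_j)+\frac2n\sum_{j=1}^nh_1(X_j)\sum_{0<d<\min\{l,j\}}\Big(1-\frac dl\Big)h_1(X_{j-d})\\
-l\Big(\frac1n\sum_{j=1}^nh_1(X_j)\Big)^2+O\Big(\frac{l^2}n\Big),
\end{multline*}
where the remainder comes from the pairs that wrap around the circle. The first term tends to $\sigma^2$ by the ergodic theorem. The second is a martingale with second moment $O(l/n)$, and the third has expectation $O(l/n)$. The resampled block sums are conditionally iid and of size $O(l)=o(\sqrt n)$. By Lindeberg's theorem, the centered linear part of $\sqrt{bl}\,U_n^\star(h)$ converges conditionally to $N(0,4\sigma^2)$, in probability.

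For the degenerate part, let $\tau_1,\dots,\tau_b$ be the starting points of the blocks. Then
\[
\sum_{1\le i<j\le bl}h_2(X_i^\star,X_j^\star)=\sum_{r\le b}g_0(\tau_r)+\sum_{r<s\le b}g(\tau_r,\tau_s),
\]
where $g_0$ collects the pairs within a block and $g$ those between two blocks. Both are bounded by $Cl^2$. Put $\bar h_i=n^{-1}\sum_{j=1}^nh_2(X_i,X_j)$. Every index lies in exactly $l$ circular blocks, so $E^\star[g(\tau_1,\tau_2)|\tau_1]$ is $l$ times the sum of the $\bar h_i$ over the block starting at $\tau_1$. Its second bootstrap moment is at most $l^4n^{-1}\sum_i\bar h_i^2$. Hoeffding's variance formula for iid data \cite{hoef} now gives
\[
\var^\star\left[\sqrt{bl}\,U_n^\star(h_2)\right]\le\frac C{n^3}\Big(b^2l^4+b^3l^4\frac1n\sum_{i=1}^n\bar h_i^2\Big)\le C\Big(\frac{l^2}n+\frac ln\sum_{i=1}^n\bar h_i^2\Big).
\]
By \eqref{row}, the expectation of the right side is $O(l^2/n+ln^{-0.42})$, which tends to zero. Both claims follow, the second by Slutsky's lemma and the continuity of the normal distribution function.
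\end{proof}

\end{document}
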